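\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\I}{{\mathbb I}}
\newcommand{\cD}{{\cal D}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\eps}{\varepsilon}

\title{Necessary and sufficient conditions for the\\ consistency of Kernel GANs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel GANs replace the discriminator of a Generative Adversarial Network by a ratio of kernel density estimates. Sinn and Rawat proved that, for a fixed generator and bounded, uniformly continuous densities, the resulting objective converges to a regularized Jensen-Shannon Divergence (JSD). We show that neither the regularizer nor the densities are needed: the objective is strongly consistent for all pairs of distributions on $\R^k$ if and only if the bandwidths satisfy $\sigma_n\to0$ and $n\sigma_n^k\to\infty$. We then determine when this convergence survives minimization. For data with any Lebesgue density, training is consistent over all generator families obeying a uniform law of large numbers if and only if the kernel is positive definite. Gaussian kernels therefore succeed, while the Epanechnikov kernel can select a wrong distribution although the true one is available. Finally, the data density cannot be dispensed with in training: a light component of high codimension attracts almost all generated points.
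\end{abstract}

\section{INTRODUCTION}

A Generative Adversarial Network (GAN) with an ideal discriminator minimizes the Jensen-Shannon Divergence (JSD) between the data and the generator distribution \cite{GAN}. Sinn and Rawat \cite{SR} proposed to estimate this discriminator by kernel smoothing, and called the method Kernel GAN. Their main result \cite[Theorem 2.6]{SR} gives the almost sure limit of the objective for a fixed generator. It assumes bounded and uniformly continuous densities, a compactly supported kernel, polynomially decaying bandwidths, and a regularizer $\varphi>0$.

These conditions leave out the way the method is used. The experiments in \cite{SR} have Gaussian kernels and $\varphi=0$, and a network with a low-dimensional latent space has no density. More importantly, a trained generator is not fixed. It depends on the samples and on the bandwidth, so a pointwise limit says nothing about it. The objective can even fall below $-\log4$, the minimum of its intended limit, as was observed numerically in \cite[Appendix A.4]{SR}.

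\textbf{Our contributions.} We prove three groups of results.
\begin{itemize}
\item For a fixed generator, we find the limit of the objective for all distributions and all $\varphi\ge0$, under bandwidth conditions which cannot be weakened. We add a distribution-free error bound, and a version which is uniform in the generator and the bandwidth.
\item For a trained generator, we show that consistency is equivalent to positive definiteness of the kernel. This is our main result, Theorem \ref{th:main}. It needs no smoothness of the data density, no generator densities, and no bounds on the parameters.
\item For singular data, we prove that the minimizers can suffer from mode collapse even with a Gaussian kernel.
\end{itemize}

\textbf{Related work.} Evaluating a kernel estimate at its own sample points goes back at least to Ahmad and Lin \cite{AL}. For smooth densities, much is known about estimating entropies and divergences of \emph{fixed} distributions: exponential concentration \cite{SP}, bias expansions \cite{Moon}, minimax rates \cite{HJWW} and efficiency \cite{BS}. We do not improve those rates. Our results concern arbitrary distributions and data-dependent generators, which these works do not cover. Our kernel class, the covering inequality in Lemma \ref{lem:cover}, and its use for distribution-free limits come from the theory of kernel regression of Devroye and Wagner \cite{DW} and Devroye and Krzy\.zak \cite{DK}.

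The closest predecessors of Theorem \ref{th:main} are $\Gamma$-convergence results for particle methods. Carrillo, Craig and Patacchini \cite{CCP} treat mollified entropies for kernels $\zeta*\zeta$ with $\zeta\ge0$. Li et al.\ \cite{Li} treat a quadratic energy converging to the $\chi^2$-divergence, for strictly positive definite kernels and a known, positive, continuously differentiable target density. Both results are deterministic sufficient conditions. Here the target is an arbitrary density seen only through a sample, and the condition on the kernel is exact. Our Lemma \ref{lem:cap} was suggested by the maximum diversity theorem of Leinster and Meckes \cite{LM}, and is a continuum analogue of its order-zero case. Consistency of GANs with parametric discriminators is studied in \cite{Biau}, and gradient flows of kernel-smoothed divergences in \cite{Cao}.

\textbf{Outline of this paper.} Section \ref{sec:theory} states the results, Section \ref{sec:examples} applies them to common kernels and networks, and Section \ref{sec:concl} lists open questions. All theorems are proved in the Appendix.

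\section{THEORETICAL ANALYSIS}\label{sec:theory}

\subsection{Preliminaries}

Let $X_1,X_2,\ldots$ be iid with distribution $P$ on $\R^k$. Let $Z_1,Z_2,\ldots$ be iid latent variables, independent of the data. The \textbf{generators} $g_\theta$, $\theta\in\Theta$, are measurable maps into $\R^k$, and $Q_\theta$ is the distribution of $g_\theta(Z_1)$. The empirical distributions of $(X_i)_{i\le n}$ and $(g_\theta(Z_i))_{i\le n}$ are $P_n$ and $Q_{\theta,n}$. We write $\mu$ for Lebesgue measure, $\|\alpha\|$ for the total variation norm of a measure, and $C_c$ for the continuous functions with compact support.

For a function $F\ge0$ and a measure $\alpha$, put
\[
F^\sigma(x)=\sigma^{-k}F(x/\sigma),\qquad F^\sigma\alpha(x)=\int F^\sigma(x-y)\dd\alpha(y).
\]
Our assumptions on the \textbf{kernel} $K$ and the deterministic \textbf{bandwidths} $\sigma_n>0$ are as follows.
\begin{itemize}
\item[(A1)] $K$ is a Borel probability density, $K\ge b$ on $[-s,s]^k$ for some $b,s>0$, and $\|K\|_*<\infty$. Here $\|F\|_*=\sum_I\sup_IF$, the sum running over the cubes $I=s(j+[0,1)^k)$, $j\in\mathbb Z^k$.
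\item[(A2)] $\sigma_n\to0$ and $n\sigma_n^k\to\infty$.
\end{itemize}
For finite measures $\alpha,\beta$ and $\varphi\ge0$, let
\begin{equation}\label{eq:L}
\begin{gathered}
A=K^\sigma\alpha+\varphi,\qquad B=K^\sigma\beta+\varphi,\qquad S=A+B,\\
L_{\sigma,\varphi}(\alpha,\beta)=\int\log\frac AS\dd\alpha+\int\log\frac BS\dd\beta .
\end{gathered}
\end{equation}
Under (A1) this is finite even for $\varphi=0$; see (\ref{eq:moment}). We abbreviate $L_\sigma=L_{\sigma,0}$. The \textbf{Kernel GAN objective} of \cite{SR} is
\[
K_n(\theta,\sigma,\varphi)=L_{\sigma,\varphi}(P_n,Q_{\theta,n}).
\]

To describe its limit, let $\eta={\rm d}\alpha/{\rm d}(\alpha+\beta)$ and
\[
J(\alpha,\beta)=\int\log\eta\dd\alpha+\int\log(1-\eta)\dd\beta .
\]
For probability measures, $J(P,Q)=2\,{\rm JSD}(P,Q)-\log4$. If $P=p\mu+P^\perp$ and $Q=q\mu+Q^\perp$ are the Lebesgue decompositions, put
\[
J_\varphi(P,Q)=\int\Big[p\log\frac{p+\varphi}{p+q+2\varphi}+q\log\frac{q+\varphi}{p+q+2\varphi}\Big]\dd\mu+J(P^\perp,Q^\perp).
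\]
In particular, $J_0=J$.

\subsection{Kernel GANs -- Fixed Generator}

\begin{theorem}\label{th:fixed}
Suppose {\rm(A1)} holds.
\begin{itemize}
\item[\rm(i)] If {\rm(A2)} holds, then for every $P$, every generator and every $\varphi\ge0$,
\[
\lim_{n\to\infty}K_n(\theta,\sigma_n,\varphi)=J_\varphi(P,Q_\theta)\quad\text{almost surely.}
\]
\item[\rm(ii)] If {\rm(A2)} fails, there are $P$ and $Q_\theta$ with smooth, compactly supported densities for which $K_n(\theta,\sigma_n,0)$ does not converge to $J(P,Q_\theta)$ in probability.
\end{itemize}
\end{theorem}

Part (i) recovers \cite[Theorem 2.6]{SR}, read with a normalized kernel and Lebesgue densities. That theorem also admits kernels which are not bounded below near the origin. For these, apply (i) to $(1-\eps)K+\eps G$, with $G$ the uniform density on the unit ball, and let $\eps\to0$. Under the hypotheses of \cite{SR}, the density estimates built from $K$ and $G$ are eventually uniformly bounded, so the objective changes by only $O(\eps/\varphi)$.

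Theorem \ref{th:fixed} rests on a finite-sample bound. Let $N(U,\sigma)$ be the number of cubes in the grid of side $s\sigma$ which meet $U$.

\begin{theorem}\label{th:finite}
Suppose {\rm(A1)} holds. There is a constant $C$, depending only on $K$, such that for all $P,\theta,n$, all $\sigma,t>0$, $\varphi\ge0$ and all Borel sets $U$, with probability at least $1-4e^{-t}$,
\[
\big|K_n(\theta,\sigma,\varphi)-L_{\sigma,\varphi}(P,Q_\theta)\big|\le C\Big(\frac{N(U,\sigma)}n+\sqrt{P(U^c)+Q_\theta(U^c)}+\sqrt{\frac{1+t}n}\Big).
\]
\end{theorem}

For example, if both distributions live on compact $m$-dimensional $C^1$ manifolds, the error is of order at most $(n\sigma^m)^{-1}+n^{-1/2}$.

\subsection{Kernel GANs -- Trained Generator}

We allow the model to grow with the sample. Let $\Theta_1\subset\Theta_2\subset\cdots$ have union $\Theta$; a fixed architecture has $\Theta_n=\Theta$. Suprema over $\theta$ are subject to the usual measurability conventions of empirical process theory. We use two capacity conditions.
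\begin{itemize}
\item[(A3)] For every $f\in C_c$, $\ \sup_{\theta\in\Theta_n}|\int f\dd Q_{\theta,n}-\int f\dd Q_\theta|\to0$ almost surely.
\item[(A4)] For each coordinate $j$, the sets $\{(z,t):g_\theta(z)_j<t\}$, $\theta\in\Theta_n$, have Vapnik-Chervonenkis (VC) dimension at most $v_n=o(n/\log n)$.
\end{itemize}
Condition (A3) only says that generators behave on the latent sample as they do on new inputs. It follows from (A4); see the proof of the next theorem.

\begin{theorem}\label{th:uniform}
Suppose {\rm(A1)} and {\rm(A4)} hold, $K$ is continuous, and $\sigma_n\le\sigma_n'$ both satisfy {\rm(A2)}. If $\{Q_\theta:\theta\in\Theta\}$ is totally bounded in total variation, then for every $P$ and $\varphi\ge0$,
\[
\sup_{\theta\in\Theta_n}\ \sup_{\sigma_n\le\sigma\le\sigma_n'}\big|K_n(\theta,\sigma,\varphi)-J_\varphi(P,Q_\theta)\big|\to0\quad\text{almost surely.}
\]
\end{theorem}

This covers bandwidths chosen from the data. Total boundedness holds when densities depend continuously on a compact parameter. It typically fails for neural networks, which can place mass on moving manifolds or create structure at the scale $\sigma_n$. The next theorem does without it.

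Call $\theta_n\in\Theta_n$ \textbf{approximate minimizers} if $K_n(\theta_n,\sigma_n,0)-\inf_{\Theta_n}K_n(\cdot,\sigma_n,0)\to0$. Let $\cD_0$ be the set of discriminators $d:\R^k\to(0,1)$ with $d-\frac12\in C_c$, and put
\[
V(d,Q)=\int\log d\dd P+\int\log(1-d)\dd Q,\qquad \widehat K(\xi)=\int K(x)\cos(\xi\cdot x)\dd x .
\]

\begin{theorem}\label{th:main}
Suppose {\rm(A1)-(A2)} hold and $K$ is even and continuous. Let $P$ be any distribution with a Lebesgue density. The following are equivalent.
\begin{itemize}
\item[\rm(i)] $K$ is positive definite, that is, $\widehat K\ge0$.
\item[\rm(ii)] Almost surely, for every $d\in\cD_0$,
\[
\liminf_{n\to\infty}\ \inf_Q\big[L_{\sigma_n}(P_n,Q)-V(d,Q)\big]\ge0,
\]
where $Q$ ranges over all probability measures on $\R^k$.
\item[\rm(iii)] Almost surely, $\liminf_nL_{\sigma_n}(P_n,Q^{(n)})\ge J(P,Q)$ for all weakly convergent sequences $Q^{(n)}\to Q$ of probability measures.
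\item[\rm(iv)] For every latent distribution and generator family satisfying {\rm(A3)} and $\inf_\theta J(P,Q_\theta)=-\log4$, almost surely all approximate minimizers satisfy $Q_{\theta_n}\to P$ weakly.
\end{itemize}
Moreover, suppose {\rm(i)} and {\rm(A3)} hold and $\{Q_\theta:\theta\in\Theta\}$ is weakly compact, but possibly misspecified. Then almost surely $\inf_{\Theta_n}K_n(\cdot,\sigma_n,0)\to\min_\theta J(P,Q_\theta)$, and for approximate minimizers every weak limit point of $Q_{\theta_n}$ attains this minimum.
\end{theorem}

Statement (ii) says that the kernel discriminator eventually does as well as any fixed continuous one, against all generators at once. Statement (iii) is the lower bound in the $\Gamma$-convergence of the objective to $J(P,\cdot)$. The matching upper bound holds along constant sequences, by (\ref{eq:data}) and Lemma \ref{lem:limit}.

If $\widehat K(\xi)<0$, a generator can deceive the discriminator by oscillating with frequency $\xi/\sigma_n$. Smoothing reverses the sign of the oscillation, so the discriminator sees too few generated points where there are too many. The gain does not vanish as $n\to\infty$, and it pays for a fixed error in the distribution. This part of the proof does not use continuity of $K$.

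\subsection{Singular Data}

Theorem \ref{th:fixed} allows any $P$, whereas Theorem \ref{th:main} asks for a density. The difference is unavoidable.

\begin{theorem}\label{th:singular}
Let $K$ be the standard Gaussian density and suppose {\rm(A2)} holds. Let $H$ be an affine subspace of codimension $c\ge1$ and $P=wP'+(1-w)P''$, $0<w\le1$. Here $P'$ has a Lebesgue density on $H$ (it is a point mass if $c=k$), and $P''$ has one on $\R^k$.
\begin{itemize}
\item[\rm(i)] If $w=1$ and $c\ge5$, then statement {\rm(iii)} of Theorem \ref{th:main} fails.
\item[\rm(ii)] Suppose $D:=c/9-\log(1/w)>0$. Almost surely, whenever $Q^{(n)}$ minimizes $L_{\sigma_n}(P_n,\cdot)$ up to $o(1)$ among all empirical distributions of $n$ points,
\[
\limsup_{n\to\infty}Q^{(n)}\{x:{\rm dist}(x,H)>\delta\}\le\frac4D\qquad\text{for every }\delta>0.
\]
\end{itemize}
\end{theorem}

Part (ii) describes a generator flexible enough to place its $n$ outputs freely. The collapse it exhibits occurs at global minimizers, so better optimization cannot cure it.

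\section{EXAMPLES}\label{sec:examples}

\paragraph{Kernels.} Gaussian kernels, their finite mixtures over several scales, the Laplace kernel and products of triangular kernels satisfy (A1) and are positive definite. In contrast, the Fourier transform of $(1-|x|^2)_+^r$, $r\ge0$, is a Bessel function divided by a power of $|\xi|$, and changes sign. This family contains the uniform, Epanechnikov and biweight kernels. All three meet the hypotheses of \cite[Theorem 2.6]{SR}, and all three can give inconsistent training.

\paragraph{Neural generators.} A fixed ReLU architecture has bounded $v_n$, with no restriction on its weights \cite{AB}. Let $Z_1$ be uniform on $[0,1]^k$, and let $\Theta_n$ consist of the ReLU networks with at most $m_n$ units, where $m_n\uparrow\infty$ slowly enough for (A4). Any histogram density is obtained by cutting $[0,1]^k$ into slabs and mapping them affinely onto its cells. Interpolating across thin gaps between the slabs gives a continuous piecewise affine map, hence a ReLU network \cite{Arora}, at an arbitrarily small cost in total variation. As $J$ is continuous in total variation, $\inf_\theta J(P,Q_\theta)=-\log4$. By Theorem \ref{th:main}, this one procedure, with a Gaussian kernel, is strongly consistent for \emph{every} density on $\R^k$.

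\paragraph{Mode collapse.} Take $k=784$, the dimension of MNIST images, with $c=700$ and $w=0.01$. Then $4/D<0.06$. A component carrying $1\%$ of the data asymptotically draws more than $94\%$ of the generated points to its subspace.

\section{CONCLUSIONS}\label{sec:concl}

Estimating the JSD with the Kernel GAN objective needs only the classical bandwidth conditions. Minimizing it reliably needs a positive definite kernel, and may still fail for singular data. Our results concern approximate global minimizers, and make no claim about gradient descent. Two questions remain open: whether the lower bound in Theorem \ref{th:main}(iii) holds for Gaussian kernels in codimensions one to four, and what happens when the kernel is computed in a learned feature space.

\section*{A.1: Auxiliary results}

Assumption (A1) is in force throughout, and $C$ denotes constants depending only on $K$. Put
\[
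\kappa=\sup K,\qquad M=\|K\|_*/b,\qquad \tau(r)=\|K\,\I(|\cdot|>r)\|_*/b .
\]
Then $\tau(r)\to0$ as $r\to\infty$. In the notation of (\ref{eq:L}), let $\ell_1=\log(S/A)\ge0$ and $\ell_2=\log(S/B)\ge0$. We start with the covering inequality of \cite{DW,DK}.

\begin{lemma}\label{lem:cover}
For every finite measure $\alpha$, we have $K^\sigma\alpha>0$ $\alpha$-almost everywhere. For all $F\ge0$, $y$ and $U$,
\[
\int\frac{F^\sigma(x-y)}{K^\sigma\alpha(x)}\dd\alpha(x)\le\frac{\|F\|_*}b,\qquad
\int_U\frac{{\rm d}\alpha}{K^\sigma\alpha}\le\frac{\sigma^kN(U,\sigma)}b .
\]
\end{lemma}

\begin{proof}
On any axis-parallel cube $I$ of side $s\sigma$, $K^\sigma\alpha\ge b\sigma^{-k}\alpha(I)$. Sum over the grid cubes with $\alpha(I)>0$, translating the grid by $y$ for the first inequality.
\end{proof}

We record three consequences. Integration over $y$ gives
\begin{equation}\label{eq:cover}
\int\frac{F^\sigma\beta}{K^\sigma\alpha}\dd\alpha\le\frac{\|F\|_*}b\,\|\beta\| .
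\end{equation}
Since $\ell_1^2\le e^{\ell_1}\le2+K^\sigma\beta/K^\sigma\alpha$,
\begin{equation}\label{eq:moment}
\int\ell_1^2\dd\alpha\le2\|\alpha\|+M\|\beta\|,
\end{equation}
and symmetrically for $\ell_2$. Finally, for bounded and uniformly continuous $f$,
\begin{equation}\label{eq:local}
\lim_{\sigma\to0}\ \sup_{\alpha,y}\int\frac{K^\sigma(x-y)\,|f(x)-f(y)|}{K^\sigma\alpha(x)}\dd\alpha(x)=0,
\end{equation}
because the integral is at most $M\sup_{|x-y|\le\delta}|f(x)-f(y)|+2\|f\|_\infty\tau(\delta/\sigma)$ for every $\delta>0$.

The next lemma shows that the objective is stable, uniformly in $\sigma$ and $\varphi$. Let $\Delta_h(\alpha,\tilde\alpha)=\sum_I|\alpha(I)-\tilde\alpha(I)|$, summed over the grid of side $h$.

\begin{lemma}\label{lem:stable}
Write $L=L_{\sigma,\varphi}$.
\begin{itemize}
\item[\rm(a)] If $0\le\alpha'\le\alpha$ and $0\le\beta'\le\beta$, then, with $\ell_1,\ell_2$ computed from $(\alpha,\beta)$,
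\[
\Big|L(\alpha',\beta')-L(\alpha,\beta)-\int\ell_1\dd(\alpha-\alpha')-\int\ell_2\dd(\beta-\beta')\Big|\le M\big(\|\alpha-\alpha'\|+\|\beta-\beta'\|\big).
\]
\item[\rm(b)] For measures of mass at most $2$, $\ |L(\alpha,\beta)-L(\tilde\alpha,\tilde\beta)|\le C(\|\alpha-\tilde\alpha\|+\|\beta-\tilde\beta\|)^{1/2}$.
\item[\rm(c)] If $K$ is continuous, there is a function $\rho$, depending only on $K$ and with $\rho(\delta)\to0$ as $\delta\to0$, such that for probability measures and $h\le\delta\sigma$,
\[
|L(\alpha,\beta)-L(\tilde\alpha,\beta)|\le C\Delta_h(\alpha,\tilde\alpha)^{1/2}+\rho(\delta).
\]
By symmetry, the same holds in the second argument.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $A',B',S'$ belong to $(\alpha',\beta')$. The expression inside the absolute value equals
\[
\int\log\frac S{S'}\dd(\alpha'+\beta')-\Big[\int\log\frac A{A'}\dd\alpha'+\int\log\frac B{B'}\dd\beta'\Big].
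\]
The first integral and the bracket are both non-negative. By $\log x\le x-1$ and (\ref{eq:cover}), each is at most the claimed bound.

(b) Compare both pairs with $(\alpha\wedge\tilde\alpha,\beta\wedge\tilde\beta)$ using (a). Bound the integrals of $\ell_1,\ell_2$ by the Cauchy-Schwarz inequality and (\ref{eq:moment}).

(c) On each grid cube $I$, scale down $\alpha$ and $\tilde\alpha$ to the common mass $\min(\alpha(I),\tilde\alpha(I))$. By (b) this costs $C\Delta_h^{1/2}$. The reduced measures, still called $\alpha$ and $\tilde\alpha$, have a coupling $\pi$ under which $|x-\tilde x|_\infty\le\delta\sigma$. Let
\[
\omega(u)=\sup_{|e|_\infty\le2\delta}|K(u+e)-K(u)| .
\]
As $\delta\to0$, the supremum of $\omega$ on each cube of side $s$ tends to zero. It is dominated by the sum of the suprema of $K$ on that cube and its neighbors. Hence $\|\omega\|_*\to0$.

Let $\tilde A,\tilde S$ belong to $(\tilde\alpha,\beta)$. For coupled $x,\tilde x$,
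\[
|A(x)-\tilde A(\tilde x)|\le\min\{\omega^\sigma\alpha(x),\omega^\sigma\tilde\alpha(\tilde x)\},\qquad |B(x)-B(\tilde x)|\le\omega^\sigma\beta(\tilde x),
\]
and $|A-\tilde A|\le\omega^\sigma\alpha$ everywhere. Using $\log x\le x-1$ and (\ref{eq:cover}) again,
\begin{align*}
L(\tilde\alpha,\beta)-L(\alpha,\beta)
&=\int\Big[\log\frac{S(x)}{\tilde S(\tilde x)}+\log\frac{\tilde A(\tilde x)}{A(x)}\Big]\dd\pi+\int\log\frac S{\tilde S}\dd\beta\\
&\le\int\frac{\omega^\sigma(\tilde\alpha+\beta)}{K^\sigma\tilde\alpha}\dd\tilde\alpha+\int\frac{\omega^\sigma\alpha}{K^\sigma\alpha}\dd\alpha+\int\frac{\omega^\sigma\alpha}{K^\sigma\beta}\dd\beta\le\frac{4\|\omega\|_*}b=:\rho(\delta).
\end{align*}
Exchanging $\alpha$ and $\tilde\alpha$ completes the proof.
\end{proof}

Suppose (A2) holds, and let $h=\delta\sigma_n$ with $\delta$ fixed. A bounded set $U$ meets $N=o(n)$ grid cubes, and $\E\Delta_h(P_n,P)\le\sqrt{N/n}+2P(U^c)$. Changing one observation changes $\Delta_h$ by at most $2/n$. The bounded differences inequality \cite[Theorem 9.2]{DGL} therefore gives $\Delta_h(P_n,P)\to0$ almost surely. For continuous $K$ and any $P$, Lemma \ref{lem:stable}(c) with $\delta=1,\frac12,\frac13,\ldots$ now yields
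\begin{equation}\label{eq:data}
\sup_{\sigma\ge\sigma_n}\ \sup_Q\big|L_{\sigma,\varphi}(P_n,Q)-L_{\sigma,\varphi}(P,Q)\big|\to0\quad\text{almost surely.}
\end{equation}

\begin{lemma}\label{lem:limit}
For all probability measures $P,Q$ and $\varphi\ge0$, $\ L_{\sigma,\varphi}(P,Q)\to J_\varphi(P,Q)$ as $\sigma\to0$.
\end{lemma}

\begin{proof}
Let $R=P+Q$ and $\eta={\rm d}P/{\rm d}R$. By (\ref{eq:cover}), the operators $T_\sigma f=K^\sigma(fR)/K^\sigma R$ have norm at most $M$ on $L^1(R)$. By (\ref{eq:local}), $T_\sigma f\to f$ in $L^1(R)$ for $f\in C_c$, hence for all $f\in L^1(R)$. In particular $T_\sigma\eta\to\eta$. Note that
\[
\frac AS=\frac{K^\sigma R\cdot T_\sigma\eta+\varphi}{K^\sigma R+2\varphi}.
\]
Write $R=(p+q)\mu+R^\perp$. The symmetric derivative of $R^\perp$ with respect to $\mu$ is infinite $R^\perp$-almost everywhere \cite[Theorem 7.15]{Rudin}. Since $K\ge b$ near the origin, $K^\sigma R\to\infty$ there. Thus $A/S\to\eta$ in $R^\perp$-measure.

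Next, $K^\sigma R^\perp\to0$ in $\mu$-measure. Indeed, up to arbitrarily small mass $R^\perp$ lives on a compact null set, and the convolution of that part has vanishing integral outside any neighborhood of the set. Also $K^\sigma((p+q)\mu)\to p+q$ in $L^1(\mu)$. Hence $A/S\to(p+\varphi)/(p+q+2\varphi)$ in $(p+q)\mu$-measure.

The limit of $A/S$ is positive $P$-almost everywhere, so $\ell_1$ converges in $P$-measure. It is uniformly integrable by (\ref{eq:moment}). The same applies to $\ell_2$ and $Q$.
\end{proof}

Positive definiteness enters only through the following lemma. It improves the constant $M$ of Lemma \ref{lem:cover} to $1$ on average.

\begin{lemma}\label{lem:cap}
Let $K$ be even and continuous with $\widehat K\ge0$. For a probability measure $Q$, define ${\rm d}\nu={\rm d}Q/K^\sigma Q$. Then for every non-negative $f\in L^1(\mu)$,
\[
\limsup_{\sigma\to0}\ \sup_Q\int f\,K^\sigma\nu\dd\mu\le\int f\dd\mu .
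\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:cover}, $0\le K^\sigma\nu\le M$. By approximation in $L^1$ and linearity, we may take $f$ to be the indicator of a cube $U$. Let $U_1,U_2$ be its closed $\delta$- and $2\delta$-neighborhoods. Let $\nu_1$ be the restriction of $\nu$ to $U_1$, which is finite by Lemma \ref{lem:cover}, and $\mu_2$ the restriction of $\mu$ to $U_2$.

The form $\langle\alpha,\beta\rangle=\int K^\sigma\alpha\dd\beta$ on finite signed measures is symmetric and positive semidefinite. With $B=K^\sigma Q$, the inequality $2/(B(x)B(y))\le B(x)^{-2}+B(y)^{-2}$ and symmetry give
\[
\langle\nu_1,\nu_1\rangle\le\int_{U_1}\int\frac{K^\sigma(x-y)}{B(x)^2}\dd Q(y)\dd Q(x)=\|\nu_1\| .
\]
Moreover $\langle\mu_2,\mu_2\rangle\le\mu(U_2)$ and $\langle\mu_2,\nu_1\rangle\ge m_\sigma\|\nu_1\|$, where $m_\sigma=\int_{|u|\le\delta/\sigma}K\dd\mu\to1$. By the Cauchy-Schwarz inequality, $\|\nu_1\|\le\mu(U_2)/m_\sigma^2$. The part of $\nu$ outside $U_1$ contributes at most $\tau(\delta/\sigma)$ to $K^\sigma\nu$ on $U$, by Lemma \ref{lem:cover}. Therefore
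\[
\int_UK^\sigma\nu\dd\mu\le\frac{\mu(U_2)}{m_\sigma^2}+\mu(U)\,\tau(\delta/\sigma).
\]
Let $\sigma\to0$ and then $\delta\to0$.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $K$ be as in Lemma \ref{lem:cap}, let $P$ have a density $p$, and let $d\in\cD_0$. Then
\[
\limsup_{\sigma\to0}\ \sup_Q\big[V(d,Q)-L_\sigma(P,Q)\big]\le0 .
\]
In particular, taking $d=\frac12$, we have $\sup_Q[-L_\sigma(P,Q)]\le\log4+o(1)$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:stable}(b) and boundedness of $\log d$, the bracket is continuous in $p\in L^1(\mu)$, uniformly in $Q$ and $\sigma$. So we may replace $p$ by its convolution with a density proportional to $e^{-a|x|}$, with $a$ large. Then $p>0$ and $\log p$ is $a$-Lipschitz. Consequently
\[
A=K^\sigma P\ge m_\sigma p,\qquad\text{where now }\ m_\sigma=\int K(u)e^{-a\sigma|u|}\dd u\to1 .
\]
From $\log x\le x-1$ we obtain
\begin{align*}
V(d,Q)-L_\sigma(P,Q)&=\int\log\Big(d\,\frac SA\Big)\dd P+\int\log\Big((1-d)\frac SB\Big)\dd Q\\
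&\le\Big[\int d\,\frac BA\dd P-\int d\dd Q\Big]+\Big[\int(1-d)\frac AB\dd Q-\int(1-d)\dd P\Big].
\end{align*}
The first bracket is at most $\int(m_\sigma^{-1}K^\sigma*d-d)\dd Q$. This tends to zero uniformly in $Q$, since $d$ is bounded and uniformly continuous. For the second bracket, Fubini's theorem and (\ref{eq:local}) give, uniformly in $Q$,
\[
\int(1-d)\frac AB\dd Q=\int p(y)\int K^\sigma(x-y)(1-d(x))\dd\nu(x)\dd y=\int p\,(1-d)\,K^\sigma\nu\dd\mu+o(1).
\]
Apply Lemma \ref{lem:cap} with $f=p(1-d)$.
\end{proof}

\section*{A.2: Proofs}

\paragraph{Proof of Theorem \ref{th:fixed}:}
(i) We use Theorem \ref{th:finite}, which is proved independently below. Take $t=2\log n$ and let $U$ be a large ball, so that $N(U,\sigma_n)=o(n)$. By the Borel-Cantelli lemma, for any deterministic $\theta_n$ such that $(Q_{\theta_n})$ is tight,
\begin{equation}\label{eq:array}
K_n(\theta_n,\sigma_n,\varphi)-L_{\sigma_n,\varphi}(P,Q_{\theta_n})\to0\quad\text{almost surely.}
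\end{equation}
Take $\theta_n=\theta$ and apply Lemma \ref{lem:limit}.

(ii) Suppose $\sigma_n\ge\eps>0$ along a subsequence. Choose smooth densities with disjoint supports inside one cube of side $s\eps$, so that $J=0$. Along the subsequence all values of $K$ entering the objective lie in $[b,\kappa]$. Hence $K_n\le2\log(\kappa/(\kappa+b))<0$.

Suppose instead that $n\sigma_n^k\le a<\infty$ along a subsequence. Let $P=Q_\theta$ have a smooth, compactly supported density $p\le b/(2a)$. For the empirical distributions, $\ell_1\le B/A$, $A(X_i)\ge b/a$ and $\E B(X_i)\le\|p\|_\infty$. The same holds for the second term, so $\E|K_n|\le1<\log4$. By Fatou's lemma, $K_n$ cannot converge to $-\log4$ in probability. \hfill$\square$

\paragraph{Proof of Theorem \ref{th:finite}:}
\emph{Fluctuations.} We use the following standard form of the convex distance inequality \cite[Theorem 4.1.1]{Tal}. Let $f$ be a function of independent variables. Suppose that for each $x$ there are $u_i(x)\ge0$ with $\sum_iu_i(x)^2\le v$, such that $f(x)-f(y)\le\sum_{i:x_i\ne y_i}u_i(x)$ for all $y$. Then $f$ deviates from its median by at least $r$ with probability at most $4e^{-r^2/(4v)}$.

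Let $f=-K_n$, a function of the $2n$ data and generated points. Let $\ell^{(i)}(x)$ be the value of $\ell_1$ or $\ell_2$, as appropriate, at the $i$th point of the configuration $x$. Apply Lemma \ref{lem:stable}(a) to $x$ and to $y$, each time deleting the points at which they differ. Since $\ell^{(i)}(y)\ge0$, this gives
\[
f(x)-f(y)\le\sum_{i:x_i\ne y_i}\frac{\ell^{(i)}(x)+2M}n .
\]
By (\ref{eq:moment}), $\sum_i\ell^{(i)}(x)^2\le2n(2+M)$ for every $x$, so we may take $v=C/n$. Integrating the tail bound shows that mean and median differ by at most $C/\sqrt n$. Thus $|K_n-\E K_n|\le C\sqrt{(1+t)/n}$ with probability at least $1-4e^{-t}$.

\emph{Bias.} Let $W=w_0+\sum_jW_j$, with a constant $w_0\ge b$ and independent $W_j\in[0,\kappa]$. By independence,
\[
\E\frac{W_j}W\ge\E\frac{W_j}{W-W_j+\kappa}\ge\E W_j\;\E\frac1{W+\kappa}.
\]
The same bound holds trivially for $w_0$. Summing gives $\E(W+\kappa)^{-1}\le1/\E W$, and so $\E\log(W+\kappa)\ge\log\E W$ by Jensen's inequality. Put $\gamma=1+\kappa/b$. Since $\log(W+\kappa)-\log W\le\kappa\gamma/(W+\kappa)$,
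\[
0\le\log\E W-\E\log W\le\kappa\gamma/\E W .
\]
If $a>0$ and $|\E W-a|\le\kappa$, then $a\le\gamma\E W$, and it follows that
\begin{equation}\label{eq:logbias}
|\E\log W-\log a|\le2\kappa\gamma^2/a .
\end{equation}

Let $A,S,\ell_1$ belong to $(P,Q_\theta)$, and $A_n,S_n,\ell_{1,n}$ to $(P_n,Q_{\theta,n})$. Conditionally on $X_1=x$, (\ref{eq:logbias}) applies to $W=n\sigma^kA_n(x)$ with $a=n\sigma^kA(x)$, and to $W=n\sigma^kS_n(x)$ with $a=n\sigma^kS(x)$. In both cases $\E W-a=K(0)-\sigma^kK^\sigma P(x)\in[-\kappa,\kappa]$. Hence
\[
\big|\E[\ell_{1,n}(X_1)\mid X_1=x]-\ell_1(x)\big|\le\frac{4\kappa\gamma^2}{n\sigma^kK^\sigma P(x)} .
\]
By Lemma \ref{lem:cover}, the $P$-integral of the left side over $U$ is at most $CN(U,\sigma)/n$. Over $U^c$ it is at most $C\sqrt{P(U^c)}$, because $\E\ell_{1,n}(X_1)^2$ and $\int\ell_1^2\dd P$ are at most $2+M$ by (\ref{eq:moment}). The second term of the objective is symmetric to the first. \hfill$\square$

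\paragraph{Proof of Theorem \ref{th:uniform}:}
We use a counting argument as in \cite{LN}. The family $\{Q_\theta\}$ is tight. Fix $\eps,\delta>0$ and a bounded $U$ with $\sup_\theta Q_\theta(U^c)\le\eps$. It meets $N=o(n)$ cubes of the grid of side $h=\delta\sigma_n$. With $F$ ranging over the $2^N$ unions of these cubes,
\[
\Delta_h(Q_{\theta,n},Q_\theta)\le3\max_F|Q_{\theta,n}(F)-Q_\theta(F)|+2\eps .
\]
Membership of $g_\theta(z)$ in these cubes is decided by comparing each coordinate with at most $2N$ thresholds. By (A4) and Sauer's lemma, the sets $g_\theta^{-1}(F)$, $\theta\in\Theta_n$, pick out at most $s_n=2^N(2nN+1)^{kv_n}=e^{o(n)}$ subsets of any $n$ points. The VC inequality \cite[Theorem 12.5]{DGL} bounds the probability of a uniform deviation exceeding $\eps$ by $8s_ne^{-n\eps^2/32}$, which is summable. Hence $\sup_{\Theta_n}\Delta_h(Q_{\theta,n},Q_\theta)\to0$ almost surely. (The same count for a fixed grid, with uniform approximation of $f\in C_c$ by step functions, shows that (A4) implies (A3). This needs no tightness.)

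By Lemma \ref{lem:stable}(c) and (\ref{eq:data}), $K_n(\theta,\sigma,\varphi)-L_{\sigma,\varphi}(P,Q_\theta)\to0$ almost surely, uniformly over $\theta\in\Theta_n$ and $\sigma\ge\sigma_n$. By Lemma \ref{lem:stable}(b), the maps $L_{\sigma,\varphi}(P,\cdot)$ are uniformly equicontinuous in total variation. Their convergence in Lemma \ref{lem:limit} is therefore uniform on totally bounded sets. \hfill$\square$

\paragraph{Proof of Theorem \ref{th:main}:}
\emph{(i) implies (ii).} Combine Lemma \ref{lem:lower} with (\ref{eq:data}). The exceptional event in (\ref{eq:data}) does not depend on $d$.

\emph{(ii) implies (iii).} Each $V(d,\cdot)$ is weakly continuous, and
\begin{equation}\label{eq:dual}
\sup_{d\in\cD_0}V(d,Q)\ge J(P,Q).
\end{equation}
To see (\ref{eq:dual}), clip $\eta={\rm d}P/{\rm d}(P+Q)$ to $[\eps,1-\eps]$ and approximate the result in $L^1(P+Q)$ by elements of $\cD_0$ with values in that interval. Then let $\eps\to0$, using dominated convergence.

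\emph{(ii) implies (iv) and the final assertion.} Let $J_*=\inf_\theta J(P,Q_\theta)$. Apply Theorem \ref{th:fixed}(i) to countably many parameters whose values approach $J_*$. Since $C_c$ is separable in the uniform norm, (A3) holds for all $f$ on one event of probability one. Together with (ii) and $\log(2(1-d))\in C_c$, this shows that almost surely all approximate minimizers satisfy
\begin{equation}\label{eq:sandwich}
V(d,Q_{\theta_n})-o(1)\le K_n(\theta_n,\sigma_n,0)\le J_*+o(1)\qquad\text{for every }d\in\cD_0 .
\end{equation}
Suppose $J_*=-\log4$. Take $d=(1+tf)/2$ with $f\in C_c$, $|f|\le1$ and $0<|t|\le\frac12$. As $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$,
\[
V(d,Q)+\log4\ge t\int f\dd(P-Q)-2t^2 .
\]
Using both signs of $t$ in (\ref{eq:sandwich}) gives $\limsup_n|\int f\dd(P-Q_{\theta_n})|\le2|t|$. Let $t\to0$. Thus $Q_{\theta_n}\to P$ vaguely, and hence weakly because $P$ is a probability measure.

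If instead the family is weakly compact, every subsequence has a further subsequence along which $Q_{\theta_n}$ converges to a member $Q$. Along it, (\ref{eq:dual}) and (\ref{eq:sandwich}) give
\[
J_*\le J(P,Q)\le\liminf K_n(\theta_n,\sigma_n,0)\le\limsup K_n(\theta_n,\sigma_n,0)\le J_* .
\]

\emph{If (i) fails, then (iii) and (iv) fail.} Let $\lambda=\widehat K(\xi)\in[-1,0)$, and consider
\[
G(y)=\log(2+\lambda y)+(1+y)\log\frac{2+\lambda y}{1+\lambda y}=\log4+y\log2+\Big(\frac{\lambda^2}4-\frac\lambda2\Big)y^2+O(|y|^3).
\]
Fix $\eps\in(0,\frac12)$ such that $G(y)\ge\log4+y\log2+|\lambda|y^2/2$ for $|y|\le\eps$. For $\theta>0$ let
\[
T_\theta(x)=x+\eps\theta\,\frac{\xi}{|\xi|^2}\sin\frac{\xi\cdot x}\theta .
\]
This is a diffeomorphism with Jacobian determinant $1+\eps\cos(\xi\cdot x/\theta)$ and a $2$-Lipschitz inverse. Let $Z_1$ have distribution $P=p\mu$. For $v\in\R^k\setminus\{0\}$ and $\theta_0>0$, both chosen below, let $\Theta_n=\Theta=[0,\theta_0]$ and
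\[
g_0(z)=z,\qquad g_\theta(z)=v+T_\theta^{-1}(z)\quad(\theta>0).
\]
Then $Q_0=P$. All generators are $2$-Lipschitz, and the empirical distribution of the $Z_i$ converges almost surely in the bounded Lipschitz metric \cite[Theorems 11.3.3 and 11.4.1]{Dudley}. This gives (A3) for Lipschitz $f$, and then for all $f\in C_c$ by approximation.

Put $e_\theta(x)=\cos(\xi\cdot(x-v)/\theta)$. For $\theta>0$, $Q_\theta$ has density $p(T_\theta(x-v))(1+\eps e_\theta(x))$. Let $\tilde Q_\theta$ be the measure with density $p(1+\eps e_\theta)$; its mass is at most $2$. As $\theta\to0$, $T_\theta$ tends uniformly to the identity and has Jacobian at least $\frac12$. Approximating $p$ by elements of $C_c$ shows that $p\circ T_\theta\to p$ in $L^1$. Hence
\begin{equation}\label{eq:shift}
\limsup_{\theta\to0}\|Q_\theta-\tilde Q_\theta\|\le2\|p(\cdot-v)-p\|_1 .
\end{equation}
Now take $\theta=\sigma\to0$. Since $K$ is even, $K^\sigma*e_\sigma=\lambda e_\sigma$. Therefore
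\[
\|K^\sigma\tilde Q_\sigma-p(1+\eps\lambda e_\sigma)\|_1\le2\int K(u)\,\|p(\cdot-\sigma u)-p\|_1\dd u\to0 .
\]
Also $K^\sigma P\to p$ in $L^1$, so $K^\sigma\tilde Q_\sigma/K^\sigma P-(1+\eps\lambda e_\sigma)\to0$ in $P$-measure. As $P/2\le\tilde Q_\sigma\le2P$, the uniform integrability provided by (\ref{eq:moment}) gives
\[
-L_\sigma(P,\tilde Q_\sigma)=\int G(\eps e_\sigma)\dd P+o(1).
\]
By the Riemann-Lebesgue lemma, $\int e_\sigma\dd P\to0$ and $\int e_\sigma^2\dd P\to\frac12$. Thus $\limsup_{\sigma\to0}L_\sigma(P,\tilde Q_\sigma)\le-\log4-|\lambda|\eps^2/4$, whatever $v$ is. By (\ref{eq:shift}), Lemma \ref{lem:stable}(b) and (\ref{eq:array}), we can fix $v\ne0$ so small that
\begin{equation}\label{eq:below}
\limsup_{n\to\infty}K_n(\sigma_n,\sigma_n,0)\le-\log4-|\lambda|\eps^2/8\quad\text{almost surely.}
\end{equation}

Let $P_v\ne P$ be the translate of $P$ by $v$. For $\theta>0$ we have $|g_\theta(z)-z-v|\le\eps\theta/|\xi|$. So $Q_{\sigma_n,n}\to P_v$ weakly almost surely, and (\ref{eq:below}) contradicts (iii) because $J\ge-\log4$. Next, fix $\theta_0$ so small that all $Q_\theta$ with $0<\theta\le\theta_0$ lie outside a weak neighborhood of $P$. By Theorem \ref{th:fixed}, $K_n(0,\sigma_n,0)\to-\log4$ almost surely. By (\ref{eq:below}), approximate minimizers are then eventually positive, so (iv) fails. \hfill$\square$

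\paragraph{Proof of Theorem \ref{th:singular}:}
We work on the event (\ref{eq:data}). Choose Euclidean coordinates $x=(x',x'')$ in which $H=\R^{k-c}\times\{0\}$. Let $R_{\sigma,t}$ be the product of $P'$ and the normal distribution on $\R^c$ with independent centered coordinates of variance $t\sigma^2$. Then
\[
\frac{K^\sigma R_{\sigma,t}(x)}{K^\sigma P'(x)}=(1+t)^{-c/2}\exp\frac{t|x''|^2}{2(1+t)\sigma^2}.
\]
Put $a=\frac c2\log(1+t)$ and $Y=t^2\chi_c^2/(2(1+t))$, with $\chi^2_c$ a chi-squared variable with $c$ degrees of freedom. The ratio equals $e^{-a}$ on $H$, and is distributed as $e^{Y-a}$ under $R_{\sigma,t}$.

(i) Expanding $\log(1+e^u)=\log2+u/2+u^2/8+O(|u|^3)$, we find
\[
-L_\sigma(P',R_{\sigma,t})=\log(1+e^{-a})+\E\log(1+e^{a-Y})=\log4+\frac{c(c-4)}{16}\,t^2+O(t^3),
\]
independently of $\sigma$. For $c\ge5$ and small fixed $t>0$ this exceeds $\log4$, although $R_{\sigma_n,t}\to P'$ weakly.

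(ii) Write $\sigma=\sigma_n$, $Q=Q^{(n)}$ and $\Lambda_n=-L_\sigma(P,Q)$. For probability measures $R$ put
\[
\Phi(R)=\int\log\Big(1+\frac{wK^\sigma P'}{K^\sigma R}\Big)\dd R\ \le\ -L_\sigma(P,R).
\]
We first show that every tight sequence $R^{(n)}$ satisfies
\begin{equation}\label{eq:compete}
\Phi(R^{(n)})\le\Lambda_n+o(1).
\end{equation}
Fix $\eps>0$ and a bounded $U$ with $R^{(n)}(U^c)\le\eps$ for all $n$. Place $\lfloor nR^{(n)}(I)\rfloor$ points in each of the $o(n)$ grid cubes $I$ of side $\eps\sigma$ meeting $U$, and the rest of the $n$ points anywhere. The resulting empirical distribution is within $2\eps+o(1)$ of $R^{(n)}$ in $\Delta_{\eps\sigma}$. Now (\ref{eq:compete}) follows from Lemma \ref{lem:stable}(c), (\ref{eq:data}) and the minimizing property of $Q$, on letting $\eps\to0$.

For $t=\frac12$,
\[
\Phi(R_{\sigma,t})\ge\log w+a-\E Y=\log w+\frac c2\Big(\log\frac32-\frac16\Big)\ge D .
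\]
Hence $\liminf_n\Lambda_n\ge D$.

For an upper bound, we use $u\log(1+r/u)\le\log(1+r)$ for $0<u\le1$ in the first term of $-L_\sigma(P,Q)$, and $\log(1+r+r')\le\log(1+r)+\log(1+r')$ in the second. This gives
\[
\Lambda_n\le-L_\sigma(P'',Q)+\int\log\Big(1+\frac{K^\sigma Q}{K^\sigma P'}\Big)\dd P'+\Phi(Q).
\]
The first summand is at most $\log4+o(1)$ by Lemma \ref{lem:lower}. So is the second. Indeed, projecting $Q$ orthogonally onto $H$ can only increase the ratio on $H$, and Lemma \ref{lem:lower} then applies in $\R^{k-c}$. (If $c=k$, the ratio is at most $1$.)

It remains to bound $\Phi(Q)$. Choose a compact $F\subset H$ with $P'(F^c)\le\eps$. Let $U$ be its closed $\delta$-neighborhood in $\R^k$, let $q_n=Q(U)$, and let $Q_U$ be $Q$ conditioned on $U$. By Lemma \ref{lem:cover}, the contribution of $U^c$ to $\Phi(Q)$ is at most
\[
\int_{U^c}\frac{K^\sigma P'}{K^\sigma Q}\dd Q\le M\eps+\tau(\delta/\sigma).
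\]
Since $K^\sigma Q\ge q_nK^\sigma Q_U$, the contribution of $U$ is at most $q_n\Phi(Q_U)+q_n\log(1/q_n)$, read as zero if $q_n=0$. The measures $Q_U$ are tight, so by (\ref{eq:compete}) this is at most $q_n\Lambda_n+1/e+o(1)$. Altogether,
\[
(1-q_n)\Lambda_n\le2\log4+1/e+M\eps+o(1).
\]
For small $\eps$ the right side is eventually below $4$. Hence $\limsup_n(1-q_n)\le4/D$. Every point at distance more than $\delta$ from $H$ lies outside $U$, which proves the claim. \hfill$\square$

\end{document}
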